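\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\amin}{a_{\min}}
\newcommand{\amax}{a_{\max}}
\newcommand{\loc}{\mathrm{loc}}
\newcommand{\NH}{\mathrm{NH}}
\newcommand{\T}{\mathcal{T}}

\title{A short proof of the a priori estimate for optimal control\\ of elliptic equations with rough coefficients}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chen, Zeng, Liu and Zhang obtained a first order error estimate for strongly convex optimal control problems with $L^\infty$ diffusion coefficients, discretized by piecewise constant controls and a numerical homogenization space. We give a short proof under the conditions that their argument uses: the gradients of the cost are Lipschitz, cell averaging preserves the admissible set, the optimal control and its reduced gradient obey $H^1$ bounds, and the coarse space is first order accurate. The idea is to extend the discrete gradient so that the discrete control solves a strongly monotone variational inequality on the \emph{continuous} admissible set. The error is then bounded by one residual. For localized generalized rough polyharmonic splines (GRPS) defined by cell averages, we also prove the accuracy of the coarse space, from one energy comparison. An example shows that the condition on the reduced gradient, which the original statement leaves implicit, cannot be omitted.
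\end{abstract}

\section{Introduction}

The subject of this note is the optimal control problem
\begin{equation}\label{eq:ocp}
\min_{u\in K}\ g(y)+h(u)\quad\text{subject to}\quad
-\operatorname{div}(a\nabla y)=f+Bu\ \text{ in }\Omega,\qquad y=0\ \text{ on }\partial\Omega .
\end{equation}
Here $\Omega,\Omega_U\subset\mathbb R^d$, $d\in\{2,3\}$, are bounded convex polytopes. Put $V=H^1_0(\Omega)$, $Y=L^2(\Omega)$ and $U=L^2(\Omega_U)$. The set $K\subset U$ is nonempty, closed and convex, $f\in Y$, and $B:U\to Y$ is linear with norm at most $C_B$. The standing assumptions are as follows.

\begin{itemize}
\item[(A1)] The matrix $a(x)$ is measurable and symmetric, with eigenvalues in $[\amin,\amax]\subset(0,\infty)$.
\item[(A2)] The functionals $g:Y\to\mathbb R$ and $h:U\to\mathbb R$ have Lipschitz gradients $g'$ and $h'$, with constants $L_g$ and $L_h$.
\item[(A3)] The functional $g$ is convex, and $(h'(v)-h'(w),v-w)\ge M_h\|v-w\|^2$ on $U$ with $M_h>0$.
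\end{itemize}

Chen, Zeng, Liu and Zhang \cite{CZLZ}, who also take $g$ strongly convex, approximate the control by piecewise constants on a mesh of size $H_U$. They approximate the state $y$ and the co-state $p$ in a numerical homogenization space $V_H$. Their main result \cite[Theorem 4.1]{CZLZ} is the bound, for $u\in H^1(\Omega_U)$,
\begin{equation}\label{eq:main}
\|y-y_H\|_1+\|p-p_H\|_1+\|u-u_H\|
\le C\Big(H_U\big(|u|_1+|p|_1\big)+H\big(\|f\|+\|u\|+\|g'(y)\|\big)\Big).
\end{equation}
It presupposes that $V_H$ is first order accurate, which is \eqref{eq:NH} below. Its proof uses two more conditions that are not repeated in the statement: cell averaging preserves $K$, and $h'(u)+B^*p$ obeys an $H^1$ bound. We record them as (A4) and (A5). The printed estimate has $C$ in front of the first term only, but the proof there gives \eqref{eq:main}. Section~\ref{sec:examples} shows that these points cannot be ignored.

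Estimates of this type go back to Falk \cite{Falk}. The usual difficulty is that $u$ is not a legal test function in the discrete variational inequality. One tests with its projection instead, and absorbs the resulting mixed terms in an inequality for the squared error. In \cite{CZLZ} this takes auxiliary continuous problems, Young's inequality with tuned parameters, and three smallness conditions on $H$. A more economical version tests the two Ritz error equations against each other; see Chowdhury, Gudi and Nandakumaran \cite[Theorem 3.2]{CGN} and, for general convex costs, Li, Liu and Yin \cite[Theorem 3]{LLY}. It still has mixed terms to absorb. Brenner, Garay and Sung \cite{BGS} treat rough coefficients with pointwise control constraints; we have not compared our argument with theirs.

Our purpose is to prove \eqref{eq:main}, under (A1)--(A5) and \eqref{eq:NH}, by removing this difficulty. If $F$ is the discrete reduced gradient and $\Pi$ is cell averaging, we replace $F$ by
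\[
G=\Pi F\Pi+M_h(I-\Pi).
\]
This map is strongly monotone on all of $U$, and $u_H$ solves its variational inequality on all of $K$. So $u$ becomes a legal test function, and Cauchy--Schwarz bounds $\|u-u_H\|$ by a residual. There is nothing to absorb and no auxiliary continuous problem. The argument needs neither smallness of $H$ nor strong convexity of $g$.

Working on a common admissible set is the advantage of Hinze's variational discretization \cite{Hinze}. For $h=\frac{M_h}2\|\cdot\|^2$, the map $G$ is the gradient of that discretization with $B$ replaced by $B\Pi$. Gaspoz, Kreuzer, Veeser and Wollner \cite[Section 4]{GKVW} take this view of discrete controls for quadratic problems. The term $M_h(I-\Pi)$ makes it available for general $h$. The stability of strongly monotone variational inequalities is classical \cite{LS}, and the discrete state of the projected control appears, for instance, in \cite[Lemma 3]{LLY}.

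Section~\ref{sec:form} fixes the optimality systems. Section~\ref{sec:grps} proves \eqref{eq:NH} for the cell-average GRPS space, a fact that \cite{CZLZ} quotes without proof. Section~\ref{sec:conv} is the proof of \eqref{eq:main}; it replaces all of \cite[Section 4]{CZLZ} and uses Section~\ref{sec:grps} only through \eqref{eq:NH}. Sections~\ref{sec:examples} and~\ref{sec:concl} contain examples and conclusions.

\subsubsection*{Notation}
We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the $L^2$ product and norm, $\|\cdot\|_T$ for the $L^2(T)$ norm, and $\|\cdot\|_1$ and $|\cdot|_1$ for the $H^1$ norm and seminorm. We set $a(v,w)=\int_\Omega a\nabla v\cdot\nabla w$ and $\|v\|_a^2=a(v,v)$. Constants $C$ never depend on the mesh sizes or on any smoothness of $a$.

\section{Formulation of the Optimal Control Problem}\label{sec:form}

Let $V_H\subset V$ be finite dimensional. For $\rho\in Y$, define $S\rho\in V$ and $S_H\rho\in V_H$ by
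\[
a(S\rho,w)=(\rho,w)\quad\forall w\in V,\qquad a(S_H\rho,w)=(\rho,w)\quad\forall w\in V_H .
\]
By (A1) and Friedrichs' inequality, $\|S\rho\|_1+\|S_H\rho\|_1\le C\|\rho\|$. The operator $S_H$ is self-adjoint on $Y$, because $(S_H\rho,\sigma)=a(S_H\rho,S_H\sigma)$.

Let $U_H$ be the piecewise constants on a simplicial mesh of $\Omega_U$ with cell diameters at most $H_U$. Let $\Pi:U\to U_H$ be the orthogonal projection, that is, cell averaging, and put $K_H=K\cap U_H$. Poincar\'e's inequality on each cell gives
\begin{equation}\label{eq:poincare}
\|v-\Pi v\|\le CH_U|v|_1\qquad\forall v\in H^1(\Omega_U).
\end{equation}

The theorem compares the solutions $(y,u,p)$ and $(y_H,u_H,p_H)$, with $u\in K$ and $u_H\in K_H$, of the standard optimality systems \cite{Lions}
\begin{align}
y&=S(f+Bu), & p&=Sg'(y), & (h'(u)+B^*p,\,v-u)&\ge0\quad\forall v\in K,\label{eq:opt}\\
y_H&=S_H(f+Bu_H), & p_H&=S_Hg'(y_H), & (h'(u_H)+B^*p_H,\,v-u_H)&\ge0\quad\forall v\in K_H.\label{eq:optH}
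\end{align}
We write $\lambda=h'(u)+B^*p$ for the reduced gradient at $u$. The two further conditions are these.

\begin{itemize}
\item[(A4)] $\Pi K\subset K$.
\item[(A5)] $u,\lambda\in H^1(\Omega_U)$ and $|\lambda|_1\le C_\lambda(|u|_1+|p|_1)$.
\end{itemize}
In \cite{CZLZ}, (A4) is part of the definition (4.5) of the averaging operator as a map $K\to K_H$, and (A5) is invoked in (4.7).

\begin{remark}
Condition (A4) holds for constant pointwise bounds and for $K=\{v:\int v\ge0\}$. For the latter set $\lambda$ is orthogonal to all functions of mean zero, hence constant, so (A5) only asks that $u\in H^1$. For any $K$ and $u\in H^1$, the chain and product rules give (A5) if $\Omega_U=\Omega$, $Bv=cv$ with $c\in W^{1,\infty}$, and $h(v)=\int j(v)$ with $j'$ Lipschitz.
\end{remark}

\section{Numerical Homogenization and Generalized Rough Polyharmonic Splines}\label{sec:grps}

The convergence analysis of \cite{CZLZ} is carried out for a localized space $V_H$ satisfying
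\begin{equation}\label{eq:NH}
\|S\rho-S_H\rho\|_1\le C_{\NH}H\|\rho\|\qquad\forall\rho\in Y .
\end{equation}
This is also our only requirement on $V_H$. It is known for several constructions \cite{OZB,MP,Owhadi,LZZ}. To make the proof complete for the space that \cite{CZLZ} calls the GRPS space, we verify it here. The cutoff technique is that of \cite{MP,Owhadi}, the bubble correction is as in \cite{LZZ}, and the iteration is Widman's hole filling \cite{Widman}. We arrange them so that one inequality gives both the decay and the truncation error.

Let $T_1,\dots,T_N$ be the closed cells of a conforming, shape regular, quasi-uniform simplicial mesh of $\Omega$ with maximal diameter $H\le\frac12$. In this section, constants depend only on $\Omega$, $\amin$, $\amax$ and the mesh regularity. The functions $\psi_j=|T_j|^{-1/2}\mathbf 1_{T_j}$ are orthonormal. Scaling a reference bubble gives $b_j\in H^1_0(T_j)$ with $(b_j,\psi_j)=1$ and $\|\nabla b_j\|\le C/H$. Put
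\[
V_i=\{v\in V:(v,\psi_j)=\delta_{ij}\ \forall j\},\qquad V_f=\{v\in V:(v,\psi_j)=0\ \forall j\}.
\]
The global basis function $\phi_i$ minimizes $\|\cdot\|_a$ over $V_i$. Given a patch $\Omega_i\supset T_i$, the localized function $\phi_i^{\loc}$ minimizes $\|\cdot\|_a$ over the members of $V_i$ that vanish outside $\Omega_i$. Both closed affine sets contain $b_i$. Minimality makes $\phi_i$ $a$-orthogonal to $V_f$, so
\begin{equation}\label{eq:pyth}
\|v-\phi_i\|_a^2=\|v\|_a^2-\|\phi_i\|_a^2\qquad\forall v\in V_i .
\end{equation}
For fixed $i$, let $\omega_0=T_i$ and let $\omega_{m+1}$ be the union of the cells that meet $\omega_m$.

\begin{lemma}\label{lem:loc}
There is a constant $\theta\in(0,1)$ such that $\|\phi_i-\phi_i^{\loc}\|_a^2\le CH^{-2}\theta^k$ whenever $\omega_{k+1}\subset\Omega_i$.
\end{lemma}

\begin{proof}
Let $E_m=\int_{\Omega\setminus\omega_m}a\nabla\phi_i\cdot\nabla\phi_i$. Let $\zeta$ be the continuous piecewise linear function equal to $1$ at the vertices in $\omega_m$ and to $0$ at all other vertices. Set
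\[
v_m=\zeta\phi_i-\sum_{j\ne i}(\zeta\phi_i,\psi_j)\,b_j\ \in V_i .
\]
Then $v_m=\phi_i$ on $\omega_m$ and $v_m=0$ outside $\omega_{m+1}$. On each remaining cell $T$ the function $\phi_i$ has mean zero, so Poincar\'e's inequality gives
\[
\|\nabla v_m\|_T\le\|\nabla\phi_i\|_T+CH^{-1}\|\phi_i\|_T\le C\|\nabla\phi_i\|_T .
\]
Hence, for a constant $C_0>1$,
\begin{equation}\label{eq:compare}
0\le\|v_m\|_a^2-\|\phi_i\|_a^2\le C_0(E_m-E_{m+1})-E_m .
\end{equation}
Thus $E_{m+1}\le\theta E_m$ with $\theta=1-1/C_0$, while $E_0\le\|b_i\|_a^2\le CH^{-2}$. Since $\|\phi_i^{\loc}\|_a\le\|v_k\|_a$, \eqref{eq:pyth} and \eqref{eq:compare} give $\|\phi_i^{\loc}-\phi_i\|_a^2\le C_0E_k\le CH^{-2}\theta^k$.
\end{proof}

\begin{theorem}\label{thm:NH}
There is a constant $C_*$ with the following property. If each $\Omega_i$ contains all points of $\overline\Omega$ within distance $C_*H\ln(1/H)$ of a point $x_i\in T_i$, then $V_H=\operatorname{span}\{\phi_i^{\loc}\}$ satisfies \eqref{eq:NH}.
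\end{theorem}

\begin{proof}
Take the least $k$ with $\theta^k\le H^{d+4}$. The set $\omega_{k+1}$ lies within distance $(k+2)H$ of $x_i$, and $k+2\le C_*\ln(1/H)$ for a suitable $C_*$. So Lemma~\ref{lem:loc} gives $\|\phi_i-\phi_i^{\loc}\|_a\le CH^{1+d/2}$.

Let $z=S\rho$ and $c_i=(z,\psi_i)$. Then $w=z-\sum_ic_i\phi_i$ lies in $V_f$. By orthogonality and Poincar\'e's inequality on the cells,
\[
\|w\|_a^2=a(z,w)=(\rho,w)\le CH\|\rho\|\,\|w\|_a .
\]
Also $\sum_i|c_i|\le N^{1/2}\|z\|\le CH^{-d/2}\|\rho\|$. As $S_H\rho$ is the best approximation of $z$ from $V_H$ in energy,
\[
\|z-S_H\rho\|_a\le\|w\|_a+\sum_i|c_i|\,\|\phi_i-\phi_i^{\loc}\|_a\le CH\|\rho\| .\qedhere
\]
\end{proof}

\section{Convergence Analysis for the Optimal Control Problem}\label{sec:conv}

Assume (A1)--(A4), and let $V_H$ be any space satisfying \eqref{eq:NH}. In this section, constants depend only on $\Omega$, $\amin$, $C_{\NH}$, $C_B$, $L_g$, $L_h$ and $M_h$, unless stated otherwise. For $v\in U$ put
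\[
y_v=S_H(f+Bv),\qquad p_v=S_Hg'(y_v),\qquad F(v)=h'(v)+B^*p_v ,
\]
so that $y_H=y_{u_H}$ and $p_H=p_{u_H}$. Abbreviate $\eta=H(\|f+Bu\|+\|g'(y)\|)$.

\begin{lemma}\label{lem:cons}
For every $v\in U$,
\[
\|y-y_v\|_1+\|p-p_v\|_1+\|\lambda-F(v)\|\le C(\|u-v\|+\eta).
\]
\end{lemma}

\begin{proof}
By \eqref{eq:NH} and the boundedness of $S_H$, we have $\|S\rho-S_H\sigma\|_1\le C(H\|\rho\|+\|\rho-\sigma\|)$. Apply this to $(\rho,\sigma)=(f+Bu,f+Bv)$, and then to $(g'(y),g'(y_v))$ using (A2). Finally, $\|\lambda-F(v)\|\le L_h\|u-v\|+C_B\|p-p_v\|$.
\end{proof}

\begin{lemma}\label{lem:stab}
Let $G(v)=\Pi F(\Pi v)+M_h(v-\Pi v)$. Then $M_h\|u-u_H\|\le\|G(u)-\lambda\|$.
\end{lemma}

\begin{proof}
Since $S_H$ is self-adjoint and $g$ is convex,
\[
(B^*(p_v-p_w),v-w)=(g'(y_v)-g'(y_w),y_v-y_w)\ge0 .
\]
So $F$, like $h'$, is strongly monotone with constant $M_h$. By Pythagoras' theorem, so is $G$:
\[
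(G(v)-G(w),v-w)\ge M_h\|\Pi(v-w)\|^2+M_h\|(I-\Pi)(v-w)\|^2=M_h\|v-w\|^2 .
\]
Now $G(u_H)=\Pi F(u_H)$, and $\Pi u\in K_H$ by (A4). Therefore \eqref{eq:optH} and \eqref{eq:opt} give
\[
(G(u_H),u-u_H)=(F(u_H),\Pi u-u_H)\ \ge\ 0\ \ge\ (\lambda,u-u_H).
\]
Hence
\begin{equation}\label{eq:key}
M_h\|u-u_H\|^2\le(G(u)-G(u_H),u-u_H)\le(G(u)-\lambda,u-u_H),
\end{equation}
and Cauchy--Schwarz finishes the proof.
\end{proof}

\begin{theorem}\label{thm:main}
Assume {\rm(A1)--(A4)}, and let $V_H$ satisfy \eqref{eq:NH}; for instance, let it be the GRPS space of Theorem~\ref{thm:NH}. Then the solutions of \eqref{eq:opt} and \eqref{eq:optH} satisfy
\begin{equation}\label{eq:general}
\|y-y_H\|_1+\|p-p_H\|_1+\|u-u_H\|\le C\big(\|u-\Pi u\|+\|\lambda-\Pi\lambda\|+\eta\big).
\end{equation}
If {\rm(A5)} also holds, then \eqref{eq:main} holds, with $C$ depending in addition on $C_\lambda$.
\end{theorem}

\begin{proof}
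We have
\[
G(u)-\lambda=\Pi\big(F(\Pi u)-\lambda\big)+M_h(u-\Pi u)-(\lambda-\Pi\lambda).
\]
So Lemma~\ref{lem:stab}, and Lemma~\ref{lem:cons} with $v=\Pi u$, bound $\|u-u_H\|$ by the right side of \eqref{eq:general}. Lemma~\ref{lem:cons} with $v=u_H$ bounds the other two errors. For \eqref{eq:main}, apply \eqref{eq:poincare} to $u$ and $\lambda$, and use (A5) and $\|Bu\|\le C_B\|u\|$.
\end{proof}

\begin{remark}
The argument in \cite{CZLZ} uses the bound on $\lambda$ only through its consequence
\[
\delta^2:=(\lambda,\Pi u-u)\le CH_U^2(|u|_1^2+|p|_1^2),
\]
which is (4.7) there. With $u\in H^1$, this weaker condition suffices here too. Indeed, the right side of \eqref{eq:key} equals
\[
(F(\Pi u)-\lambda,\Pi(u-u_H))+M_h\|u-\Pi u\|^2+\delta^2 .
\]
Hence $\|u-u_H\|\le M_h^{-1}\|F(\Pi u)-\lambda\|+\|u-\Pi u\|+M_h^{-1/2}\delta$, and \eqref{eq:general} holds with $\delta$ in place of $\|\lambda-\Pi\lambda\|$.
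\end{remark}

\section{Examples}\label{sec:examples}

The following examples are not part of the proof. They explain why the theorem of \cite{CZLZ} has to be read as we have read it.

\emph{Some condition like {\rm(A4)} is needed.} If $K=\{u_0\}$ with $u_0\notin U_H$, then $K_H$ is empty.

\emph{The constant must multiply both terms.} Take $K=\{0\}$, $g=\frac12\|\cdot-Sf\|^2$ and $Sf\notin V_H$. Then $u=0$ and $p=g'(y)=0$, so the printed right side is $H\|f\|$. Replacing $a$ by $ta$, and adjusting $g$ accordingly, multiplies $\|y-y_H\|_1$ by $1/t$.

\emph{Condition {\rm(A5)} cannot be reduced to $u\in H^1$.} Fix the meshes. Take $\Omega_U=\Omega$, $B=0$, $f=0$, $g=\frac12\|\cdot\|^2$ and $K=\{v\ge0\}$, so that all states and co-states vanish. For small $r>0$, let $D_\tau$ be the ball of radius $r^2$ about the barycentre $x_\tau$ of a control cell $\tau$. On $\tau$ define
\[
u_r=\min\Big\{1,\ \frac{\ln^+(|x-x_\tau|/r^2)}{\ln(1/r)}\Big\},\qquad
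\mu=\frac{|\tau|}{|D_\tau|}\mathbf 1_{D_\tau}.
\]
Since $d\ge2$, we have $u_r\to1$ in $H^1(\Omega)$ as $r\to0$. Let $h(v)=\frac12\|v-u_r+\mu\|^2$. Then (A1)--(A4) hold with $L_g=L_h=M_h=1$.

Because $h'(u_r)=\mu\ge0$ and $\mu u_r=0$, the optimal control is $u=u_r$. Because $\Pi h'(0)=1-\Pi u_r\ge0$, the discrete control is $u_H=0$. As $r\to0$, the left side of \eqref{eq:main} tends to $|\Omega|^{1/2}$ and the right side to $CH|\Omega|^{1/2}$. This forces $C\ge1/H$. So no constant depending only on the quantities listed in Section~\ref{sec:conv} can work.

\section{Conclusions}\label{sec:concl}

Under (A1)--(A5) and \eqref{eq:NH}, the estimate \eqref{eq:main} follows from one perturbation bound for $S_H$ and one monotonicity inequality on the continuous admissible set. Without (A5), the same lines give \eqref{eq:general}. For the cell-average GRPS space, \eqref{eq:NH} follows from the comparison \eqref{eq:compare}, so the whole proof rests on elementary Hilbert and Sobolev space facts. For the other coarse spaces mentioned in \cite{CZLZ}, including the point-value splines of \cite{OZB}, we have not reproved \eqref{eq:NH}. It is an input to Theorem~\ref{thm:main} exactly as it is to the original theorem.

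\end{document}
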